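\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\rmd}{\,\mathrm{d}}

\title{Singular solutions and sharp rates for the positive semi-definite embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The positive semi-definite embedding of Fanuel, Aspeel, Delvenne and Suykens maximizes a trace over kernels with a prescribed diagonal. Its kernelized version, posed in the Sobolev space $W_2^s$ of a ball of $\R^d$, comes with an error bound of order $n^{-1/2}$ for $n$ samples, provided that an optimizer exists in that space. We study what happens without this proviso. The optimal embedding always belongs to $W_1^1\cap W_2^{1/2}$. For every $d\geq2$, we construct an instance with a smooth positive diagonal for which neither space can be improved. On this instance, and in the worst case, the regularization parameter $\lambda$ causes an error of order $\lambda^{2/(2s+1)}$, up to logarithms. The recommended choice of $\lambda$ therefore gives the rate $n^{-1/(2s+1)}$. No other choice, and no other estimator of representer form, beats $n^{-2/d}$ by more than logarithms. A smaller $\lambda$ approaches this exponent when $d\geq4$ and $s$ is large.
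\end{abstract}

\section{Introduction}

Non-linear dimensionality reduction often proceeds by learning a positive semi-definite (\emph{psd}) kernel and using its eigenfunctions as coordinates. Fanuel, Aspeel, Delvenne and Suykens~\cite{FADS} learn this kernel by maximizing its correlation with a diffusion kernel, under a bound on its diagonal. They show that a square-integrable solution exists. To obtain statistical guarantees, they then restrict the coordinates to a Sobolev space, and \emph{assume} that the restricted problem has an optimizer. In their conclusions, they ask about the influence of the regularization parameter and of the Sobolev exponent.

We show that the solution has half a derivative in $L^2$, and in general no more, whereas the assumption requires more than $d/2+1$ derivatives. The reason is that the solution is a regular vector field divided by its length, and this field may vanish on a large set. We then compute the effect of such zeros on the kernelized estimator.

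\subsection{Notations}
The domain $X\subset\R^d$ is bounded, open and convex, and $\nu$ is the uniform probability measure on it. Integrals are taken with respect to $\nu$ unless another measure is indicated. We write $x=(x_1,x')\in\R\times\R^{d-1}$. The words \emph{even} and \emph{odd} refer to the reflection $x_1\mapsto-x_1$. Sample points are denoted by $x^{(1)},\dots,x^{(n)}$ and their empirical measure by $\nu_n$.

The norm of $\ell^2$ is $|\cdot|$, and $|a|_t=(|a|^2+t^2)^{1/2}$. We identify $\ell^2\oplus\R^j$ with $\ell^2$. For an operator $V$ with values in $\ell^2$, $\|V\|$ is the Hilbert--Schmidt norm. The space $W_p^\alpha$ consists of the functions with $\alpha$ derivatives in $L^p$. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, may depend on the kernel, on the instance and on the exponent $\gamma$ of Theorem~\ref{thm:rate}. They never depend on $n$, $\lambda$, $t$ or $\delta$.

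\subsection{Setting and main results}

\subsubsection{General variational problem}
Let $\psi$ be a Lipschitz and nowhere vanishing map from $\overline X$ to a separable Hilbert space $\calH$. Let $\bar A$ be the integral operator with kernel $\bar a(x,z)=\langle\psi(x),\psi(z)\rangle$. The subtracted Gaussian diffusion kernel of~\cite{FADS} has this form, since it is smooth and \emph{psd} with a positive diagonal. We write the bound on the diagonal as $w^2$, where $w$ is Lipschitz and positive on $\overline X$.

A Mercer kernel of a \emph{psd} nuclear operator can be written $\xi(x)\cdot\xi(z)$ for an \emph{embedding} $\xi\in L^2(X;\ell^2)$. In these terms, the problem of~\cite{FADS} is
\begin{equation}
f_\star=\max_{|\xi|\leq w\text{ a.e.}}f(\xi),\qquad f(\xi)=\iint\bar a(x,z)\,\xi(x)\cdot\xi(z)\rmd\nu(x)\rmd\nu(z).\tag{VP}\label{eq:VP}
\end{equation}

\begin{theorem}[Regularity]\label{thm:reg}
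Let $\xi_\star$ be a maximizer of~\eqref{eq:VP}, let $\Phi=\bar A\xi_\star$, and let $Z=\{x\in\overline X:\Phi(x)=0\}$. Then $\int1/|\Phi|<\infty$, and
\[
\xi_\star=w\,\Phi/|\Phi|\ \text{ a.e.},\qquad \xi_\star\in W_1^1\cap W_2^{1/2},\qquad\int\frac1{\dist(\cdot,Z)}<\infty .
\]
In particular, the $(d-1)$-dimensional Hausdorff measure of $Z$ is zero.
\end{theorem}

The expression $w\Phi/|\Phi|$ is the continuous version of the normalized Nystr\"om extension of~\cite{FADS}. We call $Z$, where it is undefined, the \emph{singular set}.

\subsubsection{Kernelized variational problem}
Now let $X$ be a ball centered at the origin, and let $s>d/2+1$ be an integer; this inequality is also required by~\cite[Theorem~3]{FADS}. Let $\calH$ be $W_2^s(X)$ with a Hilbert norm equivalent to the usual one. Its reproducing kernel is $k$, and $k_x=k(x,\cdot)$.

An \emph{instance} is a pair $(u,w)\in\calH^2$ such that $\|u\|=1$, and such that $w(x)>0$ and $u(x)^2<k(x,x)$ on $\overline X$. It defines
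\[
\bbA=\mathbb I-u\otimes u,\qquad\psi(x)=\bbA k_x,\qquad\bar a(x,z)=k(x,z)-u(x)u(z).
\]
The last condition on $u$ only excludes multiples of a single $k_x$, and it ensures that Theorem~\ref{thm:reg} applies.

A \emph{psd} nuclear operator on $\calH$ has the form $\sum_\ell\xi_\ell\otimes\xi_\ell$, and its trace is $\|\xi\|^2:=\sum_\ell\|\xi_\ell\|^2$. The kernelized problem of~\cite{FADS} is
\begin{equation}
\sup\big\{f(\xi):\ \|\xi\|<\infty,\ |\xi|=w\text{ on }X\big\}.\tag{kVP}\label{eq:kVP}
\end{equation}
Its value is $f_\star$ by Lemma~\ref{lem:smooth} below. For $d=1$ the singular set is empty, so the supremum is attained.

\paragraph{Kernels used in the examples}
Our lower bounds use the following property.
\begin{itemize}
\item[(K)] The reflection is an isometry of $\calH$. Moreover, $Lk_z=0$ on $X\setminus\{z\}$ for all $z\in X$, where $L$ is a differential operator of order $2s$ with constant coefficients, which commutes with the reflection and in which $\partial_1^{2s}$ has a non-zero coefficient.
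\end{itemize}
It holds for the Sobolev (Mat\'ern) kernel used in~\cite{RMB}, with $L=(1-\Delta)^s$. It also holds for the norm $\|h\|_{L^2}^2+\sum_{|\alpha|=s}\|\partial^\alpha h\|_{L^2}^2$ written in~\cite{FADS}, with $L=1+(-1)^s\sum_{|\alpha|=s}\partial^{2\alpha}$.

\begin{theorem}[Singular solutions]\label{thm:sing}
Let $d\geq2$ and assume {\rm(K)}. There is an open ball $B_0\subset X$, centered at the origin, with the following properties.
\begin{itemize}
\item[(i)] Let $Z$ be a non-empty compact subset of $\{x_1=0\}\cap B_0\setminus\{0\}$ such that $\int1/\dist(\cdot,Z)<\infty$. There is an instance for which the maximizer of~\eqref{eq:VP} is unique up to isometry, is two-dimensional, has singular set $Z$, and jumps at every point of $Z$. Hence~\eqref{eq:kVP} has no optimizer.
\item[(ii)] For a suitable $Z$ as in (i), of Hausdorff dimension $d-1$, this maximizer belongs to no $W_p^1$ with $p>1$ and to no $W_2^\alpha$ with $\alpha>1/2$.
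\item[(iii)] The instances for which~\eqref{eq:kVP} has no optimizer contain a non-empty set which is open, among instances, for the norm of $\calH^2$.
\end{itemize}
In each case, one can take $w\in\mathcal C^\infty(\overline X)$ and $u$ arbitrarily close to $k_0/\|k_0\|$.
\end{theorem}

Thus, for subsets of this piece of hyperplane, the integrability condition of Theorem~\ref{thm:reg} characterizes singular sets. We fix an instance given by the proof of (ii) and call it the \emph{Cantor instance}.

In~\cite{FADS}, $u$ is chosen positive, although its sign is not used in the analysis. For the Mat\'ern kernel we have $k_0>0$, so our examples can be taken with $u>0$. For the other norm above, we do not obtain this sign condition.

\paragraph{Rate of the regularized estimator}
Let the sample be independent with law $\nu$, and define $f_n$ like $f$, with $\nu_n$ in place of $\nu$. The estimator of~\cite{FADS} is any
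\[
\hat\xi\in\arg\max\big\{f_n(\xi)-\lambda\|\xi\|^2:\ |\xi(x^{(i)})|=w(x^{(i)})\text{ for all }i\big\}.
\]
We measure the violation of the constraint and the total error by
\[
v(\xi)=\int\big||\xi|^2-w^2\big|,\qquad\err(\xi)=|f(\xi)-f_\star|+v(\xi).
\]

\begin{theorem}[Sharp dependence on $\lambda$ and $s$]\label{thm:rate}
Let $0<\gamma<\min\big(\frac12,\ \frac2d\cdot\frac{2s}{2s+3}\big)$. With probability tending to one as $n\to\infty$, the following bounds hold simultaneously for all $\lambda$ such that $n^{-\gamma}\leq\lambda^{2/(2s+1)}\leq1$.
\begin{itemize}
\item[(i)] For any fixed instance, $\err(\hat\xi)\lesssim\lambda^{2/(2s+1)}\log n$.
\item[(ii)] For the Cantor instance, $f_\star-f(\hat\xi)\gtrsim\lambda^{2/(2s+1)}/\log^3n$.
\end{itemize}
\end{theorem}

When an optimizer exists, \cite[Theorem~3]{FADS} bounds the objective error by $O(\lambda)$, for $\lambda$ above a threshold of order $n^{-1/2}$. This threshold lies in the range of Theorem~\ref{thm:rate}, because $d<2s$. Without the existence assumption, the worst-case rate at the threshold is therefore $n^{-1/(2s+1)}$ up to logarithms. It deteriorates as the kernel becomes smoother.

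\paragraph{A limit for all estimators of representer form}
Part (i) shows that a much smaller $\lambda$ is preferable. The gain is limited by the representer theorem~\cite{MBR}. We say that $\xi$ has \emph{representer form} if all its coordinates lie in the span of $k_{x^{(1)}},\dots,k_{x^{(n)}}$. This is the case for $\hat\xi$, whatever the value of $\lambda>0$.

\begin{theorem}[Curse of dimensionality]\label{thm:curse}
Consider the Cantor instance. Let $\delta\in(0,1)$ and let $n$ be large enough. With probability at least $1-\delta$, every $\xi$ of representer form satisfies
\[
\err(\xi)\gtrsim\frac{(\delta/n)^{2/d}}{\log^2(n/\delta)}.
\]
If the $n$ points are chosen arbitrarily, every such $\xi$ satisfies $\err(\xi)\gtrsim n^{-2/(d-1)}/\log^6n$.
\end{theorem}

For $d\geq4$, the worst-case exponent of the optimally tuned method thus lies between $\frac2d\cdot\frac{2s}{2s+3}$ and $\frac2d$. For $d\geq5$, no choice of $s$ and $\lambda$ gives the rate $n^{-1/2}$ on all instances.

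\subsection{Outline}
Section~\ref{sec:reg} proves Theorem~\ref{thm:reg}. Section~\ref{sec:sing} constructs the singular instances. Section~\ref{sec:rates} establishes the rates, and Section~\ref{sec:related} discusses earlier work. Standard facts, labeled (F1)--(F4), are collected in the appendix.

\section{Regularity for the variational problem}\label{sec:reg}

\subsection{Adding coordinates to an embedding}
For $\xi\in L^2(X;\ell^2)$, define $V_\xi:\calH\to\ell^2$ by $V_\xi h=\int\langle\psi,h\rangle\xi$. Then $V_\xi\psi=\bar A\xi$ and
\begin{equation}
f(\xi)=\|V_\xi\|^2=\max_V\Big(2\int\xi\cdot V\psi-\|V\|^2\Big),\label{eq:square}
\end{equation}
where the maximum is over Hilbert--Schmidt operators and is attained at $V_\xi$. Maximizing over $\xi$ first gives
\[
f_\star=\sup_VJ(V),\qquad J(V)=2\int w|V\psi|-\|V\|^2 .
\]
This supremum is attained. Indeed, in terms of $P=V^*V$ we have $J=2\int w\langle\psi,P\psi\rangle^{1/2}-\Tr P$. A maximizing sequence is bounded in nuclear norm, and $J$ is upper semicontinuous along weak$^*$ convergent sequences. So~\eqref{eq:VP} has a maximizer, as shown for cubes in~\cite[Theorem~1]{FADS}.

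Let $\xi_\star$ be any maximizer, and set $U=V_{\xi_\star}$ and $\Phi=U\psi$. Since $f_\star=2\int\xi_\star\cdot\Phi-\|U\|^2\leq J(U)\leq f_\star$, we have
\begin{equation}
J(U)=f_\star\qquad\text{and}\qquad\xi_\star\cdot\Phi=w|\Phi|\ \text{ a.e.}\label{eq:aligned}
\end{equation}
As $\psi(\overline X)$ is compact and avoids zero, we can fix a finite rank operator $W$ with $|W\psi|\geq1$ on $\overline X$.

\begin{lemma}\label{lem:extra}
Let $t>0$, $A\geq0$ and $J(V)\geq f_\star-At^2$. Then $G=V\psi$ satisfies
\begin{equation}
t^2\int\frac w{|G|_t}\ \leq\ 2\int w\big(|(V\oplus tW)\psi|-|G|\big)\ \leq\ (A+\|W\|^2)\,t^2 .\label{eq:extra}
\end{equation}
Moreover, $\int w/|\Phi|\leq\|W\|^2$, and $\int\langle h,\psi\rangle^2\,w/|\Phi|\leq\|h\|^2$ for all $h\in\calH$.
\end{lemma}
\begin{proof}
The first inequality holds because $|(V\oplus tW)\psi|\geq|G|_t$ and $|G|_t-|G|\geq t^2/(2|G|_t)$. The second follows from $J(V\oplus tW)\leq f_\star$. Taking $V=U$, $A=0$ and $t\to0$ gives $\int w/|\Phi|\leq\|W\|^2$.

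Finally, $J(U\oplus t\langle h,\cdot\rangle)\leq J(U)$ reads
\[
2\int w\Big(\big(|\Phi|^2+t^2\langle h,\psi\rangle^2\big)^{1/2}-|\Phi|\Big)\leq t^2\|h\|^2 .
\]
Divide by $t^2$ and apply Fatou's lemma.
\end{proof}

The bounded function $y=|\Phi|/w$ is a dual certificate. For a scalar function $\zeta$, the lemma and the Cauchy--Schwarz inequality give $\langle h,\int\zeta\psi\rangle^2\leq\|h\|^2\int y\zeta^2$, that is, $f(\zeta)\leq\int y\zeta^2$. Also, $f_\star=\int\xi_\star\cdot\Phi=\int yw^2$. Hence, for every $\xi\in L^2(X;\ell^2)$,
\begin{equation}
0\ \leq\ \Gamma(\xi):=\int y|\xi|^2-f(\xi)\ \leq\ f_\star-f(\xi)+\|y\|_\infty\,v(\xi).\label{eq:gap}
\end{equation}

\subsection{Main part of the proof of Theorem~\ref{thm:reg}}
\begin{proof}[Proof of Theorem~\ref{thm:reg}]
The integrability of $1/|\Phi|$ and the formula for $\xi_\star$ follow from Lemma~\ref{lem:extra} and~\eqref{eq:aligned}. Note that $\Phi$ is Lipschitz.

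(Derivatives.) As $t\to0$, the Lipschitz maps $w\Phi/|\Phi|_t$ converge to $\xi_\star$ a.e. Their gradients converge a.e.\ and are bounded by $C/|\Phi|$. By dominated convergence, $\xi_\star\in W_1^1$.

Next, $|\xi_\star(x)-\xi_\star(z)|\lesssim\min(1,|x-z|/|\Phi(x)|)$ for $x,z\notin Z$. Therefore
\[
\int_X\frac{|\xi_\star(x)-\xi_\star(z)|^2}{|x-z|^{d+1}}\rmd z\lesssim\frac1{|\Phi(x)|}.
\]
Integrating in $x$ shows that the $W_2^{1/2}$ seminorm is finite.

(Singular set.) Since $|\Phi|\lesssim\dist(\cdot,Z)$, the function $1/\dist(\cdot,Z)$ is integrable. Take a maximal $2t$-separated subset of $Z$, with $N$ points. The open balls of radius $t$ around them are disjoint, and each meets $X$ in a set of volume $\gtrsim t^d$. Thus
\[
Nt^{d-1}\lesssim\int_{\{\dist(\cdot,Z)<t\}}\frac1{\dist(\cdot,Z)}\longrightarrow0\qquad(t\to0).
\]
The balls of radius $2t$ cover $Z$, which proves the last claim.
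\end{proof}

\section{Kernelized problems without an optimizer}\label{sec:sing}
From now on, we work in the kernelized setting.

\subsection{Smoothing under the diagonal constraint}
\begin{lemma}\label{lem:smooth}
Let $0<t\leq1$, $J(V)\geq f_\star-At^2$ and $G=V\psi$. Then $\zeta=w\,(G,t)/|G|_t$ satisfies $|\zeta|=w$ and $\|\zeta\|^2\leq C_At^{1-2s}$. For $V=U$, we also have $f(\zeta)\geq f_\star-t^2\int w/|\Phi|$. In particular, the value of~\eqref{eq:kVP} is $f_\star$.
\end{lemma}
\begin{proof}
From $-A\leq J(V)\leq C\|V\|-\|V\|^2$, we get $\|G\|\leq\|V\|\leq C_A$. The $j$-th derivative of $a\mapsto a/|a|$ is bounded by $C_j|a|^{-j}$. By the chain rule, a derivative of $(G,t)/|G|_t$ of order between $1$ and $s$ is therefore a sum of terms bounded by constant multiples of
\[
|G|_t^{-j}\prod_{i=1}^j|\partial^{\beta_i}G|,\qquad|\beta_i|\geq1,\quad\sum_i|\beta_i|\leq s .
\]
If $j\leq s-1$, the product is bounded in $L^2$ by H\"older's inequality and (F1). The squared $L^2$ norm of the term is then at most $C_At^{2-2s}$. If $j=s$, all the derivatives are of first order, hence bounded. Then Lemma~\ref{lem:extra} gives
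\[
\int|G|_t^{-2s}\leq t^{1-2s}\int|G|_t^{-1}\leq C_At^{1-2s}.
\]
Multiplication by $w$ is bounded on $\calH$, so the norm estimate follows.

For $V=U$, use~\eqref{eq:square} with the operator $U\oplus0$, together with the pointwise inequality
\begin{equation}
2|\Phi|^2/|\Phi|_t\geq2|\Phi|-t^2/|\Phi|.\label{eq:loss}
\end{equation}
This gives the bound on $f(\zeta)$.
\end{proof}

\subsection{Prescribing one coordinate of the solution}
Assume (K). Let $\dot k\in\calH$ represent the functional $h\mapsto\partial_1h(0)$. Since $\partial_1\dot k(0)=\|\dot k\|^2>0$, there is an open ball $B_0$ centered at the origin such that $\overline{B_0}\subset X$ and $\partial_1\dot k>0$ on $\overline{B_0}$.

We call $\varphi\in\calH$ a \emph{profile} if it is even, $\varphi(0)>0$, all its zeros in $\overline X$ lie in $B_0$, and $\int(x_1^2+\varphi^2)^{-1/2}<\infty$.

\begin{proposition}\label{prop:build}
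For every profile $\varphi$ and every $\varepsilon>0$, there are an instance with $w\in\mathcal C^\infty(\overline X)$ and $\big\|u-k_0/\|k_0\|\big\|<\varepsilon$, and a pair $\Phi=(g,\tilde\varphi)\in\calH^2$, such that:
\begin{itemize}
\item[(a)] $g$ is odd and $\partial_1g>0$ on $\overline{B_0}$. The function $\tilde\varphi$ has the same zeros as $\varphi$, and is a positive constant multiple of $\varphi$ near them.
\item[(b)] $\xi_\star=w\Phi/|\Phi|$ maximizes~\eqref{eq:VP}, and $\bar A\xi_\star=\Phi$. Its singular set is $\{x_1=\varphi=0\}$.
\item[(c)] With $\bbT=\int(w/|\Phi|)\,k_x\otimes k_x$, the operator $\bbA\bbT\bbA$ has eigenvalue $1$ with multiplicity two. Its other eigenvalues are at most $1/2$.
\item[(d)] For all $\xi\in L^2(X;\ell^2)$, we have $\Gamma(\xi)\geq\frac12\min_M\int y\,|\xi-M\xi_\star|^2$, where $M$ ranges over the linear maps $\R^2\to\ell^2$.
\end{itemize}
\end{proposition}

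The idea is to concentrate $w$ near two points. The operator $\bbT$ is then almost of rank two, so that a stationary embedding with two independent coordinates is a global maximizer. We find the first coordinate by a fixed point argument, and choose $u$ so that the second one is stationary.

\begin{proof}
(Parameters.) Choose an even smooth function $\chi$ with values in $[0,1]$ which vanishes near $0$, and such that $1-\chi$ is supported in a closed ball inside $B_0\cap\{\varphi>0\}$. Let $p=(a,0,\dots,0)$, with $a>0$ so small that $\chi$ vanishes near $\pm p$. Set
\[
g_0=k_p-k_{-p},\qquad b=g_0(p)/\sqrt2,\qquad\hat g=g_0/g_0(p).
\]
The function $g_0$ is odd, $g_0(p)=\|g_0\|^2/2>0$, and $b\to0$ as $a\to0$. By (F1), $g_0/(2a)\to\dot k$ in $\calH$. Hence $\partial_1\hat g>0$ on $\overline{B_0}$ for small $a$. Define
\begin{gather*}
\varphi_\beta=\beta\chi\varphi+b(1-\chi),\qquad\beta\in I=\Big[\frac{\sqrt b}{2\|\chi\varphi\|},\frac{2\sqrt b}{\|\chi\varphi\|}\Big],\\
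\calG=\big\{g\in\calH\text{ odd}:\ b/2\leq g(p)\leq2b,\ \|g-g(p)\hat g\|\leq\vartheta\big\}.
\end{gather*}
Here $\vartheta>0$ is so small that $\partial_1g$ is bounded below by a positive constant on $\overline{B_0}$, uniformly in $g\in\calG$. The set $\calG\times I$ is closed, bounded and convex. Uniformly on it,
\begin{equation}
(g^2+\varphi_\beta^2)^{-1/2}\leq C_a\,(x_1^2+\varphi^2)^{-1/2}\in L^1.\label{eq:dom}
\end{equation}

For small $\eta>0$, let $w=\rho_\eta+\eta$. Here $\rho_\eta\geq0$ is smooth and even, is supported within distance $\eta$ of $\pm p$, and has integral $1$ near each of these two points. For $(g,\beta)\in\calG\times I$, put
\[
\mu=\frac w{(g^2+\varphi_\beta^2)^{1/2}},\qquad\bbT=\int\mu\,k_x\otimes k_x,\qquad\bbT_0=\frac{k_p\otimes k_p+k_{-p}\otimes k_{-p}}m,
\]
where $m=(g(p)^2+b^2)^{1/2}\in[\sqrt5\,b/2,\sqrt5\,b]$. The elements of $\calG$ are uniformly Lipschitz. Together with~\eqref{eq:dom}, this gives $\|\bbT-\bbT_0\|_{op}\to0$ as $\eta\to0$, uniformly on $\calG\times I$. Since $\mu$ is even, $\bbT$ preserves parity. Below, we first take $a$ small, and then $\eta$ small depending on $a$ and $\vartheta$.

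(Fixed point.) We have
\[
\bbT_0g=\frac{\sqrt2\,b\,g(p)}m\,\hat g,\qquad\frac{\sqrt2\,b\,g(p)}m\in\big[\sqrt{2/5}\,b,\sqrt{8/5}\,b\big]\subset(b/2,2b).
\]
Hence $\bbT g\in\calG$ for small $\eta$.

Let $q=\langle\bbT\varphi_\beta-\varphi_\beta,\varphi_\beta\rangle$. The number $\langle\bbT_0\varphi_\beta,\varphi_\beta\rangle=2b^2/m$ lies in $[2b/\sqrt5,4b/\sqrt5]$. On the other hand, $\|\varphi_\beta\|^2$ equals $b/4+O(b^{3/2})$ at the left end of $I$ and $4b+O(b^{3/2})$ at the right end. So $q>0$ at the left end and $q<0$ at the right end.

Let $\Pi_I$ be the projection of $\R$ onto $I$, and consider the map
\[
(g,\beta)\longmapsto\big(\bbT g,\ \Pi_I(\beta+q)\big)
\]
from $\calG\times I$ to itself. It is continuous by~\eqref{eq:dom} and dominated convergence. Its image is relatively compact, because $\bbT g=\int\mu g\,k_x$ with $|\mu g|\leq w$, and $\{k_x:x\in\overline X\}$ is compact. Schauder's theorem gives a fixed point. By the signs of $q$, its component $\beta$ is interior to $I$. Writing $\tilde\varphi=\varphi_\beta$, we obtain (a) and
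\[
\bbT g=g,\qquad\langle\bbT\tilde\varphi-\tilde\varphi,\tilde\varphi\rangle=0 .
\]

(Choice of $u$.) Let $\tilde u=\bbT\tilde\varphi-\tilde\varphi$. We have $\bbT_0\tilde\varphi=(b/m)(k_p+k_{-p})$ and $\|\tilde\varphi\|=O(\sqrt b)$. So $\tilde u$ is as close as we wish to $(2b/m)k_0$, where $2b/m\geq2/\sqrt5$. Thus $u=\tilde u/\|\tilde u\|$ is within $\varepsilon$ of $k_0/\|k_0\|$. It is orthogonal to $\tilde\varphi$, and also to $g$ by parity.

If $u$ were a multiple of some $k_x$, we would have $\tilde\varphi(x)=0$. The compact set $\{\pm k_x/\|k_x\|:\varphi(x)=0\}$ does not contain $k_0/\|k_0\|$, so this is excluded after decreasing $\varepsilon$. Hence $(u,w)$ is an instance, and
\[
\bbA\bbT\bbA\,g=g,\qquad\bbA\bbT\bbA\,\tilde\varphi=\bbA(\tilde\varphi+\tilde u)=\tilde\varphi .
\]
Since $\bar A\zeta=\bbA\int\zeta k_x$, these identities say that $\xi_\star=\mu\Phi$ satisfies $\bar A\xi_\star=\Phi$.

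(Optimality.) For small $\eta$, the operator $\bbA\bbT\bbA$ is within $1/2$ of an operator of rank at most two. So at most two of its eigenvalues exceed $1/2$. We have found two, which proves (c).

Write $\bbA\bbT\bbA=SS^*$, where $S:L^2(X)\to\calH$ is given by $S\zeta=\int\sqrt\mu\,\zeta\psi$. Recall that $y=1/\mu$. The operator $S^*S$ has the same non-zero eigenvalues as $SS^*$. Its top eigenspace is spanned by $S^*g$ and $S^*\tilde\varphi$, which are the coordinates of $\sqrt y\,\xi_\star$. For scalar $\zeta$, we have $f(\zeta)=\|S(\sqrt y\,\zeta)\|^2$. The spectral theorem, applied to each coordinate of $\xi$, now gives (d).

In particular, $f(\xi)\leq\int yw^2=f(\xi_\star)$ whenever $|\xi|\leq w$. Together with (a), this proves (b).
\end{proof}

\begin{lemma}[Almost optimal embeddings]\label{lem:stab}
Consider an instance from Proposition~\ref{prop:build}. If $\err(\xi)$ is small enough, there is a linear map $M:\R^2\to\ell^2$ such that
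\[
\int y\,|\xi-M\xi_\star|^2\lesssim\err(\xi),\qquad\|M^*M-\mathbb I\|_{op}\lesssim\err(\xi)^{1/2}.
\]
In particular, $M$ has a left inverse $M^+$ of norm at most $2$.
\end{lemma}
\begin{proof}
The first bound follows from Proposition~\ref{prop:build}(d) and~\eqref{eq:gap}. By the Cauchy--Schwarz inequality and the definition of $v$, it implies
\[
\int y\,\big||M\xi_\star|^2-|\xi_\star|^2\big|\lesssim\err(\xi)^{1/2}.
\]
Near the origin, $\xi_\star$ is continuous and its direction covers an arc, since $\partial_1(g/\tilde\varphi)(0)\neq0$. Hence $\Theta\mapsto\int y\,|\xi_\star^\top\Theta\xi_\star|$ is a norm on symmetric $2\times2$ matrices. Take $\Theta=M^*M-\mathbb I$.
\end{proof}

\subsection{Main part of the proof of Theorem~\ref{thm:sing}}
\begin{proof}[Proof of Theorem~\ref{thm:sing}]
(i) Let $\varrho$ be a regularized distance to $Z$ as in (F3), made even by averaging with its reflection. Set $\varphi=\varrho^{s+1}$. Then $\varphi\in\mathcal C^s$ and $\varphi\asymp\dist(\cdot,Z)^{s+1}$. For $(0,x')$ near $Z$ and a small constant $c$,
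\[
\int_{-c}^c\frac{\rmd x_1}{(x_1^2+\varphi^2)^{1/2}}\lesssim1+\big|\log\dist((0,x'),Z)\big|\lesssim1+\int_{-c}^c\frac{\rmd x_1}{\dist(x,Z)}.
\]
So $\varphi$ is a profile, and Proposition~\ref{prop:build} gives a maximizer with singular set $Z$. Any other maximizer has $\err=0$ by Theorem~\ref{thm:reg}. By Lemma~\ref{lem:stab}, it is an isometric image of $\xi_\star$.

Let $Q=[-1,1]^d$. For $z\in Z$, $x\in Q$ and small $t$, we have $g(z+tx)\sign(x_1)\gtrsim t|x_1|$ and $|\tilde\varphi(z+tx)|\lesssim t^{s+1}$. Consequently,
\begin{equation}
y(z+tx)\gtrsim t|x_1|,\qquad\big|\xi_{\star,1}(z+tx)-w(z)\sign(x_1)\big|\lesssim t+\min(1,t^s/|x_1|).\label{eq:jump}
\end{equation}
Thus $\xi_\star$ jumps at $z$. An optimizer of~\eqref{eq:kVP} would be a continuous maximizer of~\eqref{eq:VP} by Lemma~\ref{lem:smooth}, so there is none.

(ii) Start from $[l,2l]$ with $l$ small, and repeatedly keep two end subintervals of each interval, so that stage $j$ consists of $2^j$ intervals of length $l\,2^{-j}(j+1)^{-2}$. Let $E$ be the limit set, and
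\[
Z=\{0\}\times E\times[-l,l]^{d-2}.
\]
The natural probability measure on $E$ gives mass $O(t\log^2(1/t))$ to an interval of small length $t$. By the mass distribution principle, $Z$ has dimension $d-1$.

Comparing with the stage whose intervals have length $\asymp t$, we see that the $t$-neighborhood of $E$ has length $\asymp1/\log^2(1/t)$. Hence
\[
\nu\{\dist(\cdot,Z)<t\}\asymp t/\log^2(1/t).
\]
Since $1/(t\log^2(1/t))$ is integrable at zero, the set $Z$ satisfies the hypothesis of (i).

Let $Z_t$ be a maximal subset of $Z$ which is $3t$-separated in the maximum norm. The cubes $Q_z=z+tQ$, for $z\in Z_t$, are disjoint. The volume estimate gives
\begin{equation}
\#Z_t\gtrsim t^{1-d}/\log^2(1/t).\label{eq:count}
\end{equation}
Let $e_1$ be the first basis vector. By~\eqref{eq:jump} and~\eqref{eq:count}, for each $p\geq1$ and small $t$,
\[
\int_{B_0}|\xi_\star(\cdot+te_1)-\xi_\star|^p\geq c_p\,t/\log^2(1/t).
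\]
This integral would be $O(t^p)$ for a function in $W_p^1$. With $p=2$, it would be $O(t^{2\alpha})$ for a function in $W_2^\alpha$, where $\alpha<1$. This proves (ii).

(iii) Take $\varphi(x)=|x-z_0|^2-r_0^2$, where $z_0\in\{x_1=0\}$ and the closed ball with center $z_0$ and radius $r_0>0$ lies in $B_0\setminus\{0\}$. This is a profile. The map $\Phi$ of Proposition~\ref{prop:build} has zeros, and it is a submersion at each of them.

Let $(u_j,w_j)$ be instances converging to $(u,w)$. Let $\xi_j$ be maximizers of~\eqref{eq:VP} for them, and define $\Phi_j$, $\bbA_j$ and $\bbT_j$ accordingly. It suffices to show that $\xi_j$ has no continuous representative for large $j$.

The kernels and the diagonals converge uniformly, and $|\xi_j|=w_j$. So $\err(\xi_j)\to0$, where the error refers to $(u,w)$. Let $M_j$ be given by Lemma~\ref{lem:stab}. The functions $\xi_j-M_j\xi_\star$ are uniformly bounded and $y>0$ a.e., so they tend to zero in $L^2$. It follows that $\|\Phi_j-M_j\Phi\|\to0$. Thus $|\Phi_j|\to|\Phi|$ uniformly, and $\Psi_j=M_j^+\Phi_j\to\Phi$ in $\mathcal C^1$.

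For large $j$, the map $\Psi_j$ therefore has a zero at which it is a submersion, and $\nu\{|\Psi_j|<t\}\lesssim t^2$ uniformly in $j$. Since $|\Phi_j|\geq|\Psi_j|/2$, the functions $w_j/|\Phi_j|$ are uniformly integrable. They converge in $L^1$ to $w/|\Phi|$, and so $\bbA_j\bbT_j\bbA_j\to\bbA\bbT\bbA$ in norm.

By Proposition~\ref{prop:build}(c), the space of vectors fixed by $\bbA_j\bbT_j\bbA_j$ has dimension at most two for large $j$. By Theorem~\ref{thm:reg}, it contains all the coordinates of $\Phi_j$. It is thus spanned by the two coordinates of $\Psi_j$, and $\Phi_j$ is an injective linear image of $\Psi_j$. Hence $\Phi_j/|\Phi_j|$ takes opposite values arbitrarily close to a zero of $\Psi_j$, as required.
\end{proof}

\section{Rates of the kernelized embedding}\label{sec:rates}

\subsection{Objective discretization}
The estimator has a large trace in our setting, so we need a deviation bound which does not involve this trace.

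\begin{lemma}\label{lem:dev}
The quantity $\Delta_n=\sup_{\|V\|\leq1}\big|\int w|V\psi|\rmd(\nu_n-\nu)\big|$ satisfies $\mathbb E\Delta_n\lesssim n^{-1/2}$.
\end{lemma}
\begin{proof}
Let $h$ be a centered Gaussian vector in $\calH$ with covariance $V^*V$. Then $\mathbb E\|h\|\leq\|V\|$ and $|V\psi(x)|=\sqrt{\pi/2}\;\mathbb E|\langle h,\psi(x)\rangle|$. Therefore
\[
\Delta_n\leq\sqrt{\pi/2}\sup_{\|h\|\leq1}\Big|\int|\langle h,w\psi\rangle|\rmd(\nu_n-\nu)\Big|,
\]
and (F4) applies.
\end{proof}

\subsection{Constraints discretization}
\begin{lemma}\label{lem:local}
There is a constant $C_0$ with the following property. Let $r$ be small, and suppose that every point of $X$ is within $r/C_0$ of a sample point. Let $\|\xi\|<\infty$.
\begin{itemize}
\item[(a)] If $0<\omega\lesssim1$, and $\omega(x)\lesssim\omega(z)$ whenever $|x-z|\leq2r$, then
\[
\int\omega|\xi|^2\lesssim nr^d\int\omega|\xi|^2\rmd\nu_n+r^{2s}\|\xi\|^2 .
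\]
\item[(b)] If $|\xi|=w$ at the sample points, then $v(\xi)\lesssim\epsilon+\epsilon^2$, where $\epsilon=r^s(1+\|\xi\|)$.
\end{itemize}
\end{lemma}
\begin{proof}
Cover $X$ by the sets $\Omega=X\cap B(z,r)$, where $z$ runs over a maximal $r$-separated subset of $X$. These sets have bounded overlap. Each is convex and contains a ball of radius $r/2$; let $B'$ be the concentric ball of radius $r/4$.

For a polynomial $P$ of degree at most $2s$, scaling and equivalence of norms give
\[
\sup_\Omega|P|+r\sup_\Omega|\nabla P|\leq C\sup_{B'}|P| .
\]
Take $C_0>\max(4,2C)$. Each point of $B'$ is then within $r/C_0$ of a sample point in $\Omega$, and the gradient term can be absorbed. We obtain
\begin{equation}
\sup_\Omega|P|\lesssim\max_{x^{(i)}\in\Omega}|P(x^{(i)})|.\label{eq:norming}
\end{equation}
Testing against unit vectors extends this to $\ell^2$-valued polynomials.

By (F2), there is an $\ell^2$-valued polynomial $P$ of degree less than $s$ with $\sup_\Omega|\xi-P|\lesssim r^{s-d/2}|\xi|_{s,\Omega}$. By~\eqref{eq:norming},
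\begin{equation}
\sup_\Omega|\xi|\lesssim\max_{x^{(i)}\in\Omega}|\xi(x^{(i)})|+r^{s-d/2}|\xi|_{s,\Omega}.\label{eq:supQ}
\end{equation}
Squaring, multiplying by $r^d\sup_\Omega\omega$ and summing over $\Omega$ proves (a).

For (b), approximate $w^2$ in the same way by a polynomial $P_0$, and set $\epsilon_\Omega=r^{s-d/2}(|\xi|_{s,\Omega}+|w^2|_{s,\Omega})$. At the sample points in $\Omega$, we have $\big||P|^2-P_0\big|\lesssim\epsilon_\Omega+\epsilon_\Omega^2$. By~\eqref{eq:norming}, this bound holds throughout $\Omega$. Since $|\xi|\lesssim1+\epsilon_\Omega$ on $\Omega$ by~\eqref{eq:supQ}, we deduce that $\big||\xi|^2-w^2\big|\lesssim\epsilon_\Omega+\epsilon_\Omega^2$ there. Finally, $\sum_\Omega r^d\epsilon_\Omega^2\lesssim\epsilon^2$, and $\sum_\Omega r^d\epsilon_\Omega\lesssim\epsilon$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The cost of resolving the singular set}
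Both lower bounds come from the next statement. We keep the notation $Q$, $Q_z$ and $Z_t$ from the proof of Theorem~\ref{thm:sing}.

\begin{proposition}\label{prop:cost}
Consider the Cantor instance. For all small $t$ and all $\xi$ with $\|\xi\|<\infty$,
\begin{equation}
\err(\xi)+t^{2s+1}\|\xi\|^2\gtrsim t^2/\log^2(1/t).\label{eq:tradeoff}
\end{equation}
If $\xi$ has representer form, then
\begin{equation}
\err(\xi)\gtrsim t^{d+1}\,\#\{z\in Z_t:\ Q_z\text{ contains no sample point}\}.\label{eq:empty}
\end{equation}
\end{proposition}
\begin{proof}
The right-hand sides are bounded, so we may assume that $\err(\xi)$ is small enough for Lemma~\ref{lem:stab}. Let $h$ be the first coordinate of $M^+\xi$. Then
\begin{equation}
\|h\|\leq2\|\xi\|,\qquad\int y\,(h-\xi_{\star,1})^2\lesssim\err(\xi).\label{eq:h}
\end{equation}

(A functional which detects the jump.) Let $\theta=x_1^{2s-1}\chi$, where $\chi\geq0$ is smooth, even, supported in the interior of $Q$, and positive at the origin. Write $L=\sum_\alpha c_\alpha\partial^\alpha$, and define
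\[
\theta_t=\sum_\alpha(-1)^{|\alpha|}c_\alpha t^{2s-|\alpha|}\partial^\alpha\theta,\qquad\Lambda_z(h)=\int_Qh(z+tx)\,\theta_t(x)\rmd x .
\]
As $t\to0$, only the terms with $|\alpha|=2s$ survive. Those which contain a derivative in $x'$ have zero integral against $\sign(x_1)$. Hence
\[
\int_Q\sign(x_1)\,\theta_t\rmd x\longrightarrow-2\,c_{(2s,0,\dots,0)}\,(2s-1)!\int\chi(0,x')\rmd x'\neq0 .
\]
By~\eqref{eq:jump}, we get $|\Lambda_z(\xi_{\star,1})|\gtrsim1$ for small $t$, uniformly in $z\in Z$.

Since $L$ commutes with the reflection, $\theta_t$ is odd, and so $|\theta_t(x)|\lesssim|x_1|$. The Cauchy--Schwarz inequality and the bound on $y$ in~\eqref{eq:jump} give
\[
\Lambda_z(h-\xi_{\star,1})^2\lesssim t^{-d-1}\int_{Q_z}y\,(h-\xi_{\star,1})^2 .
\]
Combining the two estimates, we find
\begin{equation}
t^{d+1}\lesssim\int_{Q_z}y\,(h-\xi_{\star,1})^2+t^{d+1}\Lambda_z(h)^2 .\label{eq:cube}
\end{equation}

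(Summation.) In each term of $\Lambda_z(h)$, move $\min(|\alpha|,s)$ derivatives onto $h$. The resulting power of $t$ is at least $s$, so that
\[
\Lambda_z(h)^2\lesssim t^{2s-d}\sum_{|\alpha|\leq s}\int_{Q_z}(\partial^\alpha h)^2 .
\]
Summing~\eqref{eq:cube} over $Z_t$ and using~\eqref{eq:count} and~\eqref{eq:h} proves~\eqref{eq:tradeoff}.

If $\xi$ has representer form, then so does $h$. By (K), $Lh=0$ on every cube without sample points, and there $\Lambda_z(h)=t^{2s}\int_Q(Lh)(z+tx)\,\theta(x)\rmd x=0$. Summing~\eqref{eq:cube} over these cubes proves~\eqref{eq:empty}.
\end{proof}

\subsection{Combining the estimates}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\tau=\lambda^{1/(2s+1)}$, and let $r=C(\log n/n)^{1/d}$ with $C$ large. With probability tending to one, the following three events hold:
\begin{itemize}
\item the covering hypothesis of Lemma~\ref{lem:local}, by a union bound over a net of $X$;
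\item $\Delta_n\leq n^{-\gamma}$, by Lemma~\ref{lem:dev} and Markov's inequality;
\item $\int|\Phi|^{-1}\rmd\nu_n\lesssim1$, by the law of large numbers.
\end{itemize}
They do not depend on $\lambda$. For large $n$, the assumptions on $\gamma$ and $\lambda$ give
\begin{equation}
\Delta_n\leq\tau^2,\qquad r\leq\tau,\qquad r^s\tau^{1/2-s}\leq n^{-c}\tau^2.\label{eq:scales}
\end{equation}
Define $J_n$ like $J$, with $\nu_n$ in place of $\nu$. Then $|J_n(V)-J(V)|\leq2\tau^2\|V\|$, and~\eqref{eq:square} has the obvious analogue for $f_n$.

\medskip\noindent\textbf{Proof of (i).}
(Comparison with a smooth embedding.) Let $\zeta_\star=w(\Phi,\tau)/|\Phi|_\tau$. Lemma~\ref{lem:smooth} gives $\lambda\|\zeta_\star\|^2\lesssim\tau^2$, and~\eqref{eq:loss} gives
\[
f_n(\zeta_\star)\geq J_n(U)-\tau^2\int\frac w{|\Phi|}\rmd\nu_n\geq f_\star-C\tau^2 .
\]
Define $Vh=\int\langle\psi,h\rangle\hat\xi\rmd\nu_n$, $G=V\psi$ and $D=w|G|-G\cdot\hat\xi$. The sample constraints imply that $\|V\|\lesssim1$ and that $D\geq0$ at the sample points. Moreover, $f_n(\hat\xi)=J_n(V)-2\int D\rmd\nu_n$. Comparing $\hat\xi$ with $\zeta_\star$ therefore yields
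\begin{equation}
\big(f_\star-J(V)\big)+2\int D\rmd\nu_n+\lambda\|\hat\xi\|^2\lesssim\tau^2.\label{eq:three}
\end{equation}
All three terms are non-negative. Using Lemma~\ref{lem:local}(b), \eqref{eq:scales} and~\eqref{eq:gap}, we obtain
\begin{equation}
\|\hat\xi\|^2\lesssim\tau^{1-2s},\qquad v(\hat\xi)\lesssim n^{-c}\tau^2,\qquad f(\hat\xi)-f_\star\leq Cn^{-c}\tau^2.\label{eq:apriori}
\end{equation}

(From the sample to the domain.) It remains to bound $f(\hat\xi)$ from below. Set
\[
\omega=|G|_\tau,\qquad\zeta=w\,(G,\tau)/\omega,\qquad e=(\hat\xi,0)-\zeta .
\]
Expanding the square gives
\begin{equation}
\omega|e|^2=\omega\big(|\hat\xi|^2-w^2\big)+2w^2(\omega-|G|)+2wD.\label{eq:identity}
\end{equation}
By~\eqref{eq:three}, Lemmas~\ref{lem:extra} and~\ref{lem:smooth} apply to $V$ with $t=\tau$ and a bounded $A$. In particular, $\|e\|^2\lesssim\tau^{1-2s}$. Also, by~\eqref{eq:extra} and $\Delta_n\leq\tau^2$,
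\[
\int w(\omega-|G|)\rmd\nu_n\leq\int w\big(|(V\oplus\tau W)\psi|-|V\psi|\big)\rmd\nu_n\lesssim\tau^2 .
\]
The first term on the right of~\eqref{eq:identity} vanishes at the sample points. Hence $\int\omega|e|^2\rmd\nu_n\lesssim\tau^2$.

The weight $\omega$ is bounded, has a bounded Lipschitz constant, and is at least $\tau\geq r$. So Lemma~\ref{lem:local}(a) applies, and with~\eqref{eq:scales} it gives $\int\omega|e|^2\lesssim\tau^2\log n$. By~\eqref{eq:identity}, we have $2wD\leq\omega|e|^2+\omega\big||\hat\xi|^2-w^2\big|$, so that $\int D\leq C\tau^2\log n$. Finally, \eqref{eq:square} and~\eqref{eq:three} give
\[
f(\hat\xi)\geq J(V)-2\int D\geq f_\star-C\tau^2\log n .
\]

\medskip\noindent\textbf{Proof of (ii).}
Apply~\eqref{eq:tradeoff} with $t=\tau/\sqrt{\log n}$. Its right-hand side is $\gtrsim t^2/\log^2n$. Since $d\geq2$, we have $s\geq3$, and~\eqref{eq:apriori} gives
\[
t^{2s+1}\|\hat\xi\|^2\lesssim t^2(t/\tau)^{2s-1}\leq t^2/\log^{5/2}n .
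\]
Thus $\err(\hat\xi)\gtrsim\tau^2/\log^3n$ for large $n$. By~\eqref{eq:apriori}, both $v(\hat\xi)$ and the positive part of $f(\hat\xi)-f_\star$ are negligible at this scale. The bound therefore holds for $f_\star-f(\hat\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curse}]
Choose $t$ such that $n\,\nu(Q_z)=\delta/2$, so that $t\asymp(\delta/n)^{1/d}$. Each cube contains a sample point with probability at most $\delta/2$. By Markov's inequality, at least half of the cubes are empty with probability at least $1-\delta$. Then~\eqref{eq:empty} and~\eqref{eq:count} give $\err(\xi)\gtrsim t^2/\log^2(1/t)$.

For arbitrary points, take $t=c\,(n\log^2n)^{-1/(d-1)}$, with $c$ so small that $\#Z_t\geq2n$ for large $n$. Again, at least half of the cubes are empty, and the same inequality gives the claim.
\end{proof}

The obstruction in Theorem~\ref{thm:curse} comes from the linear form of the extension. For comparison, let $V$ maximize $J_n$, which amounts to solving the discrete program without regularization. The normalized extension $\xi=wV\psi/|V\psi|$, given any value of length $w$ at the zeros of $V\psi$, has $v(\xi)=0$ and $f(\xi)\geq J(V)\geq f_\star-C\Delta_n$. By Lemma~\ref{lem:dev}, it escapes the curse of dimensionality on the same instance.

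\section{Related work}\label{sec:related}

\paragraph{Positive semi-definite embedding}
The closest work is~\cite{FADS}. Both variational problems, the estimator, the discrete dual certificate and the normalized extension are due to its authors. Their existence theorem gives no derivatives, and their rate is conditional on a Sobolev optimizer. We know of no earlier regularity theorem for~\eqref{eq:VP}, and of no earlier unconditional rate or lower bound for this estimator. Our proofs do not use~\cite[Theorem~3]{FADS}.

\paragraph{Kernel sums of squares}
The estimator belongs to the framework of~\cite{MBR,RMB}; see also~\cite{Muzellec}. Fast rates in that framework rely on a smooth sum-of-squares representation. Such a representation can fail to exist for a smooth non-negative function with zeros~\cite{Bony}. The obstruction here is different. Our diagonal is the square of a smooth positive function, so smooth feasible points exist, and it is optimality which forces the singularity.

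\paragraph{Approximation of rough functions}
Rates for kernel methods whose target lies outside the Hilbert space are known in regression~\cite{Zhang} and in quadrature~\cite{Kanagawa}, with the smoothness of the target given as a hypothesis. Theorem~\ref{thm:curse} is in the spirit of inverse theorems for kernel approximation~\cite{SW}. Lemma~\ref{lem:local} adapts the local polynomial method behind the sampling inequalities of~\cite{NWW,WR}.

\paragraph{Optimality conditions and zero sets}
Testing a factorized solution by appending a coordinate is a standard device in low rank semi-definite programming~\cite{BM,Journee}. The weight $y$ plays the role of the change of density in the little Grothendieck theorem~\cite{Pisier}. For a subset of a hyperplane, our condition on $Z$ says that $\log\dist(\cdot,Z)$ is locally integrable on that hyperplane. This is the analogue of the Beurling--Carleson condition for boundary zeros of analytic functions~\cite{Carleson}.

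\section{Conclusions}
The existence theorem of~\cite{FADS} can be strengthened to $W_1^1\cap W_2^{1/2}$, and these spaces are optimal among kernels with a nowhere vanishing Lipschitz feature map. As a consequence, the kernelized estimator has worst-case error $\lambda^{2/(2s+1)}$ up to logarithms in the range of Theorem~\ref{thm:rate}, and no tuning removes its dependence on the dimension.

Three questions remain. For fixed $s$, our upper and lower exponents for the optimally tuned method do not coincide. Our examples use Sobolev kernels, and we have not shown that Theorem~\ref{thm:reg} is sharp for the Gaussian diffusion kernel. Finally, we obtain a positive $u$ only when $k_0$ is positive, as it is for the Mat\'ern kernel.

\appendix
\section{Standard facts}
\begin{itemize}
\item[(F1)] \emph{Sobolev embeddings}~\cite{AF}. Let $X$ be a ball and $s>d/2+1$. Then multiplication is continuous on $W_2^s(X)$, and this space embeds in $\mathcal C^{1,\kappa}(\overline X)$ for some $\kappa>0$. Moreover, $\|\partial^\beta h\|_{L^{2s/|\beta|}}\lesssim\|h\|$ for $1\leq|\beta|\leq s$. These embeddings extend to $\ell^2$-valued functions by Minkowski's inequality.

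\item[(F2)] \emph{Polynomial approximation}~\cite[Section~4.3]{BS}. Let $\Omega$ be open and convex, of diameter at most $2r$, and suppose that it contains a ball of radius $r/2$. Write $|h|_{s,\Omega}^2=\sum_{|\alpha|=s}\int_\Omega|\partial^\alpha h|^2\rmd x$. For $s>d/2$ and $h\in W_2^s(\Omega)$, there is a polynomial $P$ of degree less than $s$ such that $\sup_\Omega|h-P|\leq C_{d,s}\,r^{s-d/2}|h|_{s,\Omega}$. The $\ell^2$-valued case follows coordinate by coordinate.

\item[(F3)] \emph{Regularized distance}~\cite[Chapter~VI]{Stein}. For a non-empty closed set $Z\subset\R^d$, there is a function $\varrho\asymp\dist(\cdot,Z)$ which is smooth outside $Z$ and satisfies $|\partial^\alpha\varrho|\leq C_\alpha\dist(\cdot,Z)^{1-|\alpha|}$ there.

\item[(F4)] \emph{Symmetrization and contraction}~\cite[Lemma~6.3 and Theorem~4.12]{LT}. For a bounded measurable map $F:X\to\calH$,
\[
\mathbb E\sup_{\|h\|\leq1}\Big|\int|\langle h,F\rangle|\rmd(\nu_n-\nu)\Big|\leq4\,n^{-1/2}\sup_X\|F\| .
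\]
\end{itemize}

\end{document}
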